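# The Third Competitor: Contribution Uncertainty When Reinforcement Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

If a market never stops comparing its participants, does its history reveal what their inputs contributed? Erlic (2026) proved that a finite comparison budget rules out consistent attribution. This paper treats the infinite-budget case for reinforced markets with finitely many agents, fixed inputs, and a common nondecreasing feedback function that the observer does not know. The answer depends on the number of agents. With two agents, impossibility survives a budget that grows linearly. Any two positive contribution gaps whose ratio is below two generate mutually absolutely continuous history laws when feedback is drawn from suitable distributions on near-power functions. Only the sign of a nonzero gap can be consistently estimated. With three or more agents whose contribution indices are not all equal, one estimator recovers every gap, in probability, under every such feedback function with an infinite budget. The case of all-equal indices cannot be added. For any number of agents, worst-case error after $T$ rewards is at least of order $(\log T)^{-1/2}$.

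Keywords: cumulative advantage; identification; reinforced urns; absolute continuity; nonparametric estimation; competition

JEL classifications: C13; C14; D83; L41

## 1. Introduction

Two sellers have shared a platform for years. One wins two orders in three, and the other keeps winning the rest. An auditor holds the full order log and a verified description of both products. The auditor also knows that past sales raise future exposure, but has not been told by how much. The leader may have a much better product and little help from its record. It may have a modestly better product and a great deal of help. Will a longer log decide the matter?

Erlic (2026) introduced the comparison budget, the cumulative probability that a reward goes to someone other than the current favorite. The main theorem of that paper shows that a finite budget makes the history laws of different contribution parameters mutually absolutely continuous. Consistent estimation, testing, and shrinking confidence sets are then impossible. That theorem is silent about the two sellers, whose budget is infinite. It also treats the effect of past reward on position as known.

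This paper studies Erlic's reinforced market, in which inputs are fixed and all agents share one nondecreasing feedback function. It lets that function be unknown and establishes three results.

First, with two agents the finite-budget hypothesis is not needed for impossibility. The same failures of estimation, testing, and confidence occur in markets where both agents keep a positive share forever. The history reveals which of two unequal agents is better, and no other function of their contribution gap is consistently estimable.

Second, with three or more agents, not all equally productive, the finite-budget hypothesis is exactly the boundary. Whenever the budget is infinite, every contribution gap can be consistently estimated. The estimator needs no smoothness, growth rate, or parametric form for the feedback.

Third, learning can be slow even when comparison is plentiful. Near a market with a linear budget, every estimator has worst-case error of order at least $(\log T)^{-1/2}$.

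Several literatures border these results. The long-run behavior of nonlinear urns is well understood (Davis, 1990; Oliveira, 2009; Gottfried and Grosskinsky, 2024). Le Goff and Soulier (2017) show that single-path inference can fail in a parametric two-color urn, and turn to independent paths. The confounding of heterogeneity with reinforcement goes back to Feller (1943). Gelastopoulos, Sage, and van de Rijt (2025) show that reinforcement can reproduce systematic differences usually attributed to heterogeneity. For growing networks, Pham, Sheridan, and Shimodaira (2016) estimate fitness and attachment jointly, and Gao et al. (2017) prove consistency for an unknown sublinear attachment function. Those networks keep supplying new nodes, whereas the market here has a fixed roster. Bercu and Laulin (2021) obtain a $\sqrt{\log T}$ rate for the memory parameter of the elephant random walk, a close relative of the third result. What is added here is the separation between two and three agents, and an estimator that works for arbitrary nondecreasing feedback with an infinite budget.

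## 2. The Reinforced Market and Its Comparison Budget

There are $n\ge2$ agents. Agent $i$ has a fixed verified input profile $x_i$ and a contribution index $\theta_i=x_i^\top\beta$. Write $q_i=e^{\theta_i}$. Let $J_t$ be the recipient of reward $t$, let $\mathcal F_t=\sigma(J_1,\dots,J_t)$, and let $N_i(t)$ count the rewards of agent $i$, starting from zero. The law $\mathbb P_{\theta,g}$ of the history is given by

$$\Pr(J_{t+1}=i\mid\mathcal F_t)=p_{it}=\frac{q_i\,g(N_i(t))}{\sum_j q_j\,g(N_j(t))}.\qquad(1)$$

The feedback function $g$ is positive and nondecreasing on $\{0,1,2,\dots\}$, normalized by $g(0)=1$. This is model (D2) of Erlic (2026), with the offset absorbed into $g$.

Only the gaps $\theta_i-\theta_j$ affect the law. They determine $\beta$ when the vectors $x_i-x_j$ span the parameter space. A contribution functional is a map from the gaps to a metric space. An estimator is a sequence of $\mathcal F_T$-measurable variables, and consistency means convergence in probability.

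The comparison budget is

$$B_T=\sum_{t<T}\big(1-\max_i p_{it}\big).\qquad(2)$$

Define

$$L(m)=\sum_{k<m}\frac1{g(k)},\qquad \mathcal G=\{g:\ L(m)\to\infty\}.\qquad(3)$$

For $g\notin\mathcal G$, Erlic (2026, Theorem 1 and Appendix D) shows that $B_\infty<\infty$ almost surely. No nonconstant contribution functional is then consistently estimable, even if $g$ is known. The complementary case begins with a standard consequence of the exponential-clock construction.

**Proposition 1 - Infinite budget.** If $g\in\mathcal G$, then almost surely $B_\infty=\infty$, every $N_i(T)$ tends to infinity, and

$$\frac{L(N_i(T))}{L(N_j(T))}\to\frac{q_i}{q_j}.\qquad(4)$$

Appendix A gives the proof. An observer who knows $g\in\mathcal G$ can read the gaps from (4). An observer who does not know it faces an obstacle, because replacing $L$ by a power $L^u$ and $\theta$ by $u\theta$ leaves (4) intact. Ridder (1990) describes a similar power ambiguity in duration models. The question is whether the fluctuations around (4) remove it.

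## 3. Impossibility and Recovery Under an Infinite Budget

For two agents, write $\Delta=\theta_1-\theta_2$ and denote the law by $\mathbb P_{\Delta,g}$.

**Theorem 1 - Impossibility with a linear budget.** Let $n=2$. Fix $p\in(1/2,1)$, and put $\kappa=p/(1-p)$ and $\mathcal D_p=[\tfrac12\log\kappa,\log\kappa)$. For each $\Delta\in\mathcal D_p$ there is a probability distribution $\Pi_\Delta$ on $\mathcal G$ such that the following hold.

1. With $\rho=1-\Delta/\log\kappa$, $\Pi_\Delta$-almost every $g$ satisfies $g(m)=c_g m^\rho(1+O(m^{-1/3}))$ for some $c_g>0$, and $B_T/T\to1-p$ almost surely under $\mathbb P_{\Delta,g}$.
2. The laws $\bar{\mathbb P}_\Delta=\int\mathbb P_{\Delta,g}\,\Pi_\Delta(dg)$, $\Delta\in\mathcal D_p$, are mutually absolutely continuous on $\mathcal F_\infty$.
3. Take distinct $\Delta,\Delta'\in\mathcal D_p$, and require a procedure to work at each gap for almost every $g$ under the corresponding distribution. No test separates the two gaps with vanishing errors. If $\psi(\Delta)\ne\psi(\Delta')$, no estimator of $\psi$ is consistent at both, and no confidence sets have coverage tending to one and diameter tending to zero at both.

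Consequently, a functional $\psi$ has an estimator that is consistent for every $\Delta\ne0$ and every $g\in\mathcal G$ if and only if, on nonzero gaps, $\psi$ depends only on the sign of $\Delta$.

*Proof.* Appendix B proves parts 1 and 2. It shows that every $\bar{\mathbb P}_\Delta$ is equivalent to the law of one market with a slowly drifting random bias and no reinforcement.

Any procedure in part 3 would supply events $A_T$ whose probability tends to zero at $\Delta$ and to one at $\Delta'$. For a test, take the rejection event. With $d$ the distance between $\psi(\Delta)$ and $\psi(\Delta')$, take for an estimator the event that it misses $\psi(\Delta)$ by more than $d/2$. For confidence sets, take the event that the set omits $\psi(\Delta)$. Dominated convergence gives $\bar{\mathbb P}_\Delta(A_T)\to0$ and $\bar{\mathbb P}_{\Delta'}(A_T)\to1$, contradicting part 2.

Whenever $0<\Delta<\Delta'<2\Delta$, both gaps lie in the interval $\mathcal D_p$ with $\log\kappa=2\Delta$. An estimable functional is therefore constant on $(0,\infty)$, and by symmetry on $(-\infty,0)$. Conversely, by (4), the sign of $N_1(T)-N_2(T)$ eventually equals the sign of $\Delta$. ∎

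The equivalence concerns mixtures over $g$, and some uncertainty about $g$ is necessary by Proposition 1. The uncertainty needed is small. It consists of the exponent and a relative perturbation that vanishes like $m^{-1/3}$.

One more agent reverses the conclusion.

**Theorem 2 - Recovery with three or more agents.** Let $n\ge3$. There are estimators $\hat\Delta_{ij,T}$, computed from $J_1,\dots,J_T$ alone, such that

$$\hat\Delta_{ij,T}\to\theta_i-\theta_j\quad\text{in }\mathbb P_{\theta,g}\text{-probability}\qquad(5)$$

for all $i,j$, every $g\in\mathcal G$, and every $\theta$ whose coordinates are not all equal. No estimator satisfies (5) for every $g\in\mathcal G$ and every $\theta$ without that restriction.

*Proof.* Appendix C constructs the estimators and proves (5). For the last sentence, take equal indices and $g(m)=m+1$. This is Pólya's urn. Its law is a mixture of independent and identically distributed sequences, with the probability vector uniform on the simplex. Almost every component is a market with $g\equiv1$ and unequal indices. An estimator consistent on those markets has a nonzero random limit under the urn, although the true gaps are zero. ∎

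Theorem 2 allows ties, provided that some two agents differ. Together with Erlic's theorem, the results determine what can be consistently estimated in model (1) when the indices are not all equal.

| | $g$ known | $g$ unknown, $n=2$ | $g$ unknown, $n\ge3$ |
|---|---|---|---|
| Finite budget | nothing | nothing | nothing |
| Infinite budget | all gaps | the sign only | all gaps |

Erlic's finite-horizon lower bound is of order $(\mathbb E B_T)^{-1/2}$, which is $T^{-1/2}$ for a linear budget. Unknown feedback imposes a much larger error.

**Proposition 2 - A logarithmic limit on precision.** Let $n\ge2$ and $\theta_i\ne\theta_j$. Put $\pi_k=q_k/\sum_l q_l$ and

$$\rho_T=\Big[(1+\log T)\sum_k\pi_k^{-1}\Big]^{-1/2}.$$

Consider the market with indices $\theta$ and $g\equiv1$, whose budget is $(1-\max_k\pi_k)T$, and the market with indices $(1-\rho_T)\theta$ and $g(m)=(m+1)^{\rho_T}$. In at least one of them, any estimator based on $T$ rewards misses the gap between $i$ and $j$ by at least $\rho_T|\theta_i-\theta_j|/2$ with probability at least $1/4$.

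Appendix D gives the proof. No matching upper bound is claimed.

## 4. What the Third Competitor Adds

This section explains the construction informally. The history records how far one agent had advanced when another reached a given count. Define

$$F_{ij}(m)=\text{the count of agent }i\text{ when agent }j\text{ receives its }m\text{th reward},\qquad(6)$$

with $F_{ij}(0)=0$. On the unobserved scale $L$, this map is approximately multiplication by $q_i/q_j$.

Two agents provide one such map and its approximate inverse. A small change in $g$ can account for the slow fluctuations of that map, and Theorem 1 exploits this freedom.

Three agents provide a cycle. Label them so that $q_1\ge q_2\ge q_3$, put $r=q_1/q_3$, and define

$$c=F_{13}\circ F_{21}\circ F_{32},\qquad f=F_{13}.\qquad(7)$$

The three multipliers in $c$ cancel, so without noise the cycle would return to its starting point. This is the hexagon closure condition of additive measurement (Krantz et al., 1971). With noise, the cycle misses by a small amount that is locally constant on the scale $L$. The miss serves as a ruler.

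The map $f$ stretches the ruler by the factor $r$. If the miss were the same everywhere, $a$ cycles after $f$ would match $b$ cycles before $f$ exactly when $a/b=r$. In general the miss changes with the level, so the estimator uses an earlier miss as an instrument, in the manner of Anderson and Hsiao (1981). The instrument becomes weak when feedback is nearly flat. In that case raw count ratios are nearly equal to $r$. Appendix C shows that at every large scale one of these two kinds of evidence is available.

## 5. Competition Policy and the Evidence Base

Erlic (2026) argues that competition preserves evidence by creating independent histories. Theorem 2 identifies a second channel, which operates inside a single history. A third agent facing the same feedback supplies a check that no pair can supply.

The budget does not measure this. A duopoly with a linear budget can leave the size of the gap unrecoverable. A market with three agents permits recovery however slowly its budget diverges. In the same way, a transfer rule meant to converge to a function of the duopoly's gap can do so for every $g\in\mathcal G$ only if that function depends on the ranking alone.

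These statements rely on fixed inputs and on feedback being the same for all agents. They carry no welfare conclusion about any particular merger. Proposition 2 also warns that consistency may take a very long history to become useful, so disclosure of the feedback rule has value in both kinds of market.

## 6. Conclusion

In a reinforced market with fixed inputs and common nondecreasing feedback, a finite comparison budget prevents attribution. When the budget is infinite and feedback is unknown, the number of agents decides the outcome. Two unequal agents reveal their ranking. Three or more, not all equal, reveal every contribution gap.

Two questions remain open here. The equivalence in Theorem 1 is proved only for gaps within a factor of two, although its consequence for estimation covers all nonzero gaps. The best convergence rate in Theorem 2 is not determined.

# Technical Appendix

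## Conventions and the Hellinger criterion

Constants in almost-sure $O(\cdot)$ bounds may be random. The symbol $\sim$ between laws means mutual absolute continuity.

The following criterion is due to Kabanov, Liptser, and Shiryaev (1977); see Shiryaev (1996, Chapter VII, §6). Let $P$ and $Q$ be laws of a sequence of real observations whose one-step conditional laws are equivalent after every history. Let $h_t^2$ be the squared Hellinger distance between those conditional laws. If $\sum_t h_t^2<\infty$ almost surely under both $P$ and $Q$, then $P\sim Q$.

For Bernoulli laws with parameters in a compact subinterval of $(0,1)$, $h^2$ is at most a constant times the squared difference of the parameters. For $N(\mu,\sigma^2)$ and $N(0,\sigma^2)$, it is at most $\mu^2/(4\sigma^2)$.

## Appendix A. Exponential Clocks

Fix $g\in\mathcal G$ and put $w_m=1/g(m)\le1$. Let $E_{ik}$ be independent standard exponential variables, and let the $m$th ring of clock $i$ occur at time

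$$\tau_i(m)=q_i^{-1}\sum_{k<m}w_kE_{ik}.$$

By lack of memory, the order of the rings has law $\mathbb P_{\theta,g}$. This is Rubin's construction (Davis, 1990).

Set $w(y)=w_m$ for $L(m)\le y<L(m+1)$, and define

$$v(y)=\int_0^y w,\qquad M_i(y)=\sum_{k:\,L(k)<y}w_k(E_{ik}-1),\qquad V(y)=\operatorname{Var}M_i(y).$$

The $M_i$ are independent processes with independent centered increments, and

$$q_i\tau_i(m)=L(m)+M_i(L(m)).\qquad(A1)$$

Since $w$ is nonincreasing, $v$ is increasing and concave, with $v(0)=0$. In particular $v(uy)\le uv(y)$ for $u\ge1$. Also,

$$yw(y)\le v(y)\le y,\qquad 0\le V(y)-v(y)\le w(y)^2\le v(y)/y.\qquad(A2)$$

Kolmogorov's maximal inequality at $y=2^k$ and the Borel-Cantelli lemma give $M_i(y)=O(y^{2/3})$ almost surely. Thus $\tau_i(m)\to\infty$, and every agent receives infinitely many rewards. By (A1), the count $m$ of clock $i$ at time $\tau$ satisfies $L(m)=q_i\tau+O(\tau^{2/3})$. This proves (4) and gives, almost surely,

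$$L(F_{ij}(m))=\frac{q_i}{q_j}L(m)+O\big(L(m)^{2/3}\big).\qquad(A3)$$

On the event $B_\infty<\infty$, the conditional Borel-Cantelli lemma implies that eventually every reward goes to a favorite whose probability exceeds $1/2$. A reward cannot lower its recipient's probability, so the favorite never changes again. The other agents would then receive finitely many rewards. Hence this event has probability zero, which proves Proposition 1.

## Appendix B. Proof Details for Theorem 1

Fix $p$ and $\rho\in(0,1/2]$, and let $\Delta=(1-\rho)\log\kappa$.

### B.1 The random feedback function

Let $t_j=j^8$ and $Z_0=0$, and let $Z_j\sim N(0,j^{-6})$, $j\ge1$, be independent. Let $H$ interpolate linearly the values $H(t_j)=Z_j$. Almost surely $Z_j=O(j^{-3}\log j)$, so

$$H(t)=O(t^{-1/3}),\qquad H'(t)=O(t^{-6/5}).\qquad(B1)$$

Derivative bounds are understood almost everywhere, for locally Lipschitz functions. For $t,y>0$ define

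$$I(t)=\int_0^tH,\qquad G(t)=H(t)-\frac{\rho I(t)}t,\qquad \chi(y)=-\frac1{p(1-p)}\sum_{k\ge1}G(\kappa^ky/p).$$

Then $I(t)=O(t^{2/3})$, and $G$ satisfies the bounds (B1). So does $\chi$, by summing geometric series. Telescoping gives

$$\chi(pt)-\chi((1-p)t)=\frac{G(t)}{p(1-p)}.\qquad(B2)$$

Because $\rho/y$ eventually dominates $|\chi'(y)|$, the sequence $\tilde g(m)=m^\rho e^{\chi(m)}$ is nondecreasing from some least index $m_*\ge1$. Put

$$g_Z(m)=\tilde g(\max\{m,m_*\})/\tilde g(m_*).$$

This function belongs to $\mathcal G$ and has the form in part 1. Let $\Pi_\Delta$ be its distribution.

### B.2 A linear auxiliary market

Write

$$X_t=N_1(t)-pt,\qquad e_t=X_t-I(t),\qquad R_t=\rho e_t/t,\qquad R_0=0.$$

Let $[\,\cdot\,]$ denote truncation to $[\epsilon_0,1-\epsilon_0]$, where $\epsilon_0=(1-p)/4$. Given $Z$, let $Q_{\rho,Z}$ be the law under which agent 1 receives reward $t+1$ with probability

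$$[\,p+H(t)+R_t\,].\qquad(B3)$$

The expression inside equals $(1-\rho)p+\rho N_1(t)/t+G(t)$. The truncation is therefore inactive for all large $t$, on every history. Let $\bar Q_\rho$ be the average of $Q_{\rho,Z}$ over $Z$. Let $\bar Q_0$ be the corresponding average with $R_t$ omitted, which does not depend on $\rho$.

**Lemma B1.** $\bar Q_\rho\sim\bar Q_0$. For almost every $Z$, $X_t=O(t^{2/3})$ almost surely under $Q_{\rho,Z}$.

*Proof.* Reveal $Z_{j+1}$ immediately after the first $t_j$ rewards. It is independent of everything revealed earlier, because the earlier probabilities involve only $Z_1,\dots,Z_j$. Record it as

$$\tilde Z_{j+1}=Z_{j+1}+R_{t_j},\qquad\tilde Z_0=0.$$

The term $R_{t_j}$ is already known at that date. This recursion can therefore be inverted, which defines $Z,H,I,e,R$ as adapted functions of the sequence $(\tilde Z,J)$.

Let $\tilde H$ interpolate the $\tilde Z_j$. Then $\tilde H=H+\bar R$, where $\bar R$ on $[t_j,t_{j+1}]$ is a convex combination of $R_{t_{j-1}}$ and $R_{t_j}$ for $j\ge1$. Compare two laws for $(\tilde Z,J)$.

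- Under $\mathbf Q_\rho$, the conditional law of $\tilde Z_{j+1}$ is $N(R_{t_j},(j+1)^{-6})$, and the reward probability is $[\,p+\tilde H(t)+R_t-\bar R(t)\,]$.
- Under $\mathbf Q_0$, the conditional law of $\tilde Z_{j+1}$ is $N(0,(j+1)^{-6})$, and the reward probability is $[\,p+\tilde H(t)\,]$.

Their $J$-marginals are $\bar Q_\rho$ and $\bar Q_0$. By the Hellinger criterion, it suffices to show that under each law, almost surely,

$$\sum_j(j+1)^6R_{t_j}^2+\sum_t\big(R_t-\bar R(t)\big)^2<\infty.\qquad(B4)$$

Under either law, let $Y_t$ be $N_1(t)$ minus the sum of the first $t$ conditional reward probabilities of agent 1. This is a martingale with increments bounded by one. Azuma's inequality and the Borel-Cantelli lemma give, almost surely for all large $t$,

$$|Y_t-Y_u|\le\sqrt{t-u}\,\log t\qquad(0\le u<t).\qquad(B5)$$

Write $e_{t+1}-e_t=Y_{t+1}-Y_t+d_t$. Under $\mathbf Q_\rho$, $H$ satisfies (B1), so $d_t=R_t+O(t^{-6/5})$. Under $\mathbf Q_0$, $\tilde H$ satisfies (B1), so $d_t=\int_t^{t+1}\bar R+O(t^{-6/5})$.

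Put $e_t^*=\max_{u\le t}|e_u|$. For $t_j\le t<t_{j+1}$ we have $t-t_{j-1}=O(t^{7/8})$. Since $\rho\le1/2$, under both laws

$$|d_t|\le b_te_t^*+O(t^{-6/5}),\qquad b_t=\frac1{2t}+O(t^{-9/8}).$$

Hence $e_t^*\le O(t^{1/2}\log t)+\sum_{1\le u<t}b_ue_u^*$. We also have $\prod_{u<l<t}(1+b_l)=O((t/u)^{1/2})$. The discrete Gronwall inequality gives

$$e_t^*=O(t^{1/2}\log^2t),\qquad |R_t|+|d_t|=O(t^{-1/2}\log^2t).\qquad(B6)$$

The terms of the first sum in (B4) are thus $O(j^{-2}\log^4j)$.

For $t_{j-1}\le u\le t<t_{j+1}$, (B5) and (B6) give $|e_t-e_u|=O(t^{7/16}\log t)$. Therefore $|R_t-R_u|=O(t^{-9/16}\log t)$. The same bound holds for $R_t-\bar R(t)$, so the second sum converges.

Finally, $X_t=e_t+I(t)=O(t^{2/3})$ under $\mathbf Q_\rho$. Fubini's theorem gives the last assertion. ∎

### B.3 Return to the reinforced market

**Lemma B2.** For almost every $Z$, $\mathbb P_{\Delta,g_Z}\sim Q_{\rho,Z}$, and $p_{1t}\to p$ almost surely under $\mathbb P_{\Delta,g_Z}$.

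*Proof.* For $g_Z$ we have $L(m)=c'm^{1-\rho}+O(m^{2/3-\rho})$ with $c'>0$. Also $\sum_{k\ge1} w_k^2k^{2\rho-4/3}<\infty$. Kolmogorov's convergence theorem and Kronecker's lemma give $M_i(L(m))=o(m^{2/3-\rho})$ almost surely. By (A1),

$$q_i\tau_i(m)=c'm^{1-\rho}\big(1+O(m^{-1/3})\big).$$

Comparing the clocks at a common time yields $N_1/N_2=\kappa(1+O(\min_iN_i^{-1/3}))$. Thus $X_t=O(t^{2/3})$ almost surely under $\mathbb P_{\Delta,g_Z}$. The same holds under $Q_{\rho,Z}$ by Lemma B1.

On any history with this property, for large $t$,

$$\log\frac{p_{1t}}{p_{2t}}=\Delta+\rho\log\frac{N_1}{N_2}+\chi(N_1)-\chi(N_2).$$

Taylor expansion gives

$$\log\frac{N_1}{N_2}=\log\kappa+\frac{X_t}{p(1-p)t}+O(t^{-2/3}).$$

The derivative bound on $\chi$ and (B2) give

$$\chi(N_1)-\chi(N_2)=\frac{G(t)}{p(1-p)}+O(t^{-8/15}).$$

Since $\Delta+\rho\log\kappa=\log\kappa$, expanding the logistic function at $\log\kappa$ gives

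$$p_{1t}=p+\rho X_t/t+G(t)+O(t^{-8/15})=p+H(t)+R_t+O(t^{-8/15}).$$

This probability tends to $p$ and differs from (B3) by a square-summable sequence. The Hellinger criterion applies under both laws. ∎

Lemma B2 gives $B_T/T\to1-p$, which completes part 1. Averaging over $Z$ gives $\bar{\mathbb P}_\Delta\sim\bar Q_\rho\sim\bar Q_0$. The last law is the same for all $\Delta\in\mathcal D_p$, which proves part 2.

## Appendix C. Proof Details for Theorem 2

At date $T$, give label 1 to an agent with the largest count, label 3 to a different agent with the smallest count, and label 2 to any other agent. By (4), almost surely for all large $T$, these labels satisfy $q_1=\max_i q_i$ and $q_3=\min_i q_i$. There are finitely many such labelings, so it suffices to prove consistency for each fixed one.

Rescale so that

$$q_3=1,\qquad q_2=s,\qquad q_1=r,\qquad 1\le s\le r,\quad r>1.$$

Constants in this appendix may depend on the fixed parameters. The main task is to estimate $r$.

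### C.1 The cycle on the scale $L$

**Lemma C1.** Let $y\to\infty$ along a deterministic sequence. Let $m$ be random integers, with arbitrary dependence on the clocks, such that $L(m)/y\to1$ in probability. With $u=q_i/q_j$,

$$L(F_{ij}(m))=uL(m)+uM_j(y)-M_i(uy)+o_P\big(\sqrt{v(y)}\big).$$

*Proof.* For $0<\delta<1$, concavity and (A2) give

$$V((1+\delta)y)-V((1-\delta)y)\le(2\delta+O(1/y))\,v(y).$$

Kolmogorov's maximal inequality therefore gives $M_i(y')=M_i(y)+o_P(\sqrt{v(y)})$ for every random $y'$ with $y'/y\to1$ in probability.

Put $m'=F_{ij}(m)$. By (A3), both $L(m')/(uy)$ and $L(m'+1)/(uy)$ tend to one in probability. Since $\tau_i(m')\le\tau_j(m)<\tau_i(m'+1)$,

$$L(m')+M_i(L(m'))\le u\big(L(m)+M_j(L(m))\big)<L(m'+1)+M_i(L(m'+1)).$$

By (A2), $L(m'+1)-L(m')\le\sqrt{v(L(m'))/L(m')}=o_P(\sqrt{v(y)})$. Replace the three random arguments of $M$ by $uy$, $y$, and $uy$. ∎

Apply the lemma three times to the cycle (7). The multipliers are $1/s$, $s/r$, and $r$, and the result is

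$$L(c(m))=L(m)+C(y)+o_P\big(\sqrt{v(y)}\big),\qquad(C1)$$

where

$$C(y)=(M_2-M_1)(y)+s(M_1-M_3)(y/s)+r(M_3-M_2)(y/r).$$

Fix a rational $\gamma=a/b>1$, with $a,b$ positive integers and $\gamma\ne r$. Define

$$U(z)=C(rz),\qquad W(z)=\gamma C(r^3z)-rC(r^2z),\qquad S(z)=\operatorname{sgn}U(z)\operatorname{sgn}W(z).$$

Powers of $c$ and $f$ denote iterates. If $L(m)/z\to1$ in probability, finitely many applications of Lemma C1 and (C1) give

$$\begin{aligned}L(c(f(m)))-L(f(m))&=U(z)+o_P\big(\sqrt{v(z)}\big),\\ L(c^a(f^3(m)))-L(f(c^b(f^2(m))))&=bW(z)+o_P\big(\sqrt{v(z)}\big).\end{aligned}\qquad(C2)$$

For the second line, compare both terms with $L(f^3(m))$. The first exceeds it by $aC(r^3z)$ and the second by $rbC(r^2z)$, up to the stated error. Since $L$ is strictly increasing, the signs of the left sides in (C2) can be observed without knowing $L$.

### C.2 Covariances

In $C(y)$, the vector $w_k(E_{1k}-1,E_{2k}-1,E_{3k}-1)$ has coefficient

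$$\begin{cases}A=(s-1,\,1-r,\,r-s),&L(k)<y/r,\\(s-1,\,1,\,-s),&y/r\le L(k)<y/s,\\(-1,\,1,\,0),&y/s\le L(k)<y.\end{cases}$$

Here $(r-1)^2\le|A|^2\le2(r-1)^2$, and the other two vectors have squared norm at most $2r^2$. The terms with $L(k)<z$ show that the variances of $U(z)$ and $W(z)$ are at least positive multiples of $v(z)$.

Define

$$\eta(z)=\frac{v(rz)-v(z)}{(r-1)v(z)}\in[0,1].$$

For $l=1,2,3$, concavity gives $v(r^{l-1}z)\le r^2v(z)$ and $v(r^lz)-v(r^{l-1}z)\le r^2(r-1)\eta(z)v(z)$. With (A2), this yields

$$\operatorname{Var}C(r^lz)\le\big[2r^2(r-1)^2+2r^4(r-1)\eta(z)+O(1/z)\big]v(z).\qquad(C3)$$

The variable $U(z)$ involves only terms with $L(k)<rz$. On these terms $W(z)$ has coefficient $(\gamma-r)A$. Hence

$$\operatorname{Cov}(U(z),W(z))=(\gamma-r)\Gamma(z)+O(v(z)/z),\qquad(C4)$$

where, with $h(q)=q\,v(rz/q)$,

$$\begin{aligned}\Gamma(z)&=(2-r-s)h(1)+(2s-1-r)h(s)+(2r-1-s)h(r)\\&=\sum_{1\le i<j\le3}(q_i-q_j)\big(h(q_i)-h(q_j)\big).\end{aligned}$$

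Concavity of $v$ makes $h$ nondecreasing, so every term in the last sum is nonnegative. The term for agents 1 and 3 gives

$$\Gamma(z)\ge(r-1)^2\big(1-\eta(z)\big)v(z)\ge0.\qquad(C5)$$

### C.3 A law of large numbers for the signs

Let $\varrho(z)$ be the correlation of $U(z)$ and $W(z)$.

**Lemma C2.** As $z\to\infty$, the following hold.

1. $\mathbb ES(z)=\frac2\pi\arcsin\varrho(z)+o(1)$.
2. Adding errors of size $o_P(\sqrt{v(z)})$ to $U(z)$ and $W(z)$ changes their signs with probability tending to zero.
3. Let $\mathcal Z$ be a deterministic set of at most $K$ terms of a geometric progression with ratio $r$. As $K\to\infty$ and $\min\mathcal Z\to\infty$, the average $K^{-1}\sum_{z\in\mathcal Z}(S(z)-\mathbb ES(z))$ tends to zero in probability.

*Proof.* Suppose first that $v(\infty)<\infty$. Then $C(y)$ converges almost surely and in $L^2$ to $A\cdot(M_1,M_2,M_3)(\infty)$. The limit has a density, since it contains the independent summand $(1-r)E_{20}$. Both $S(z)$ and $\varrho(z)$ converge to $\operatorname{sgn}(\gamma-r)$, and all three claims follow.

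Suppose now that $v(\infty)=\infty$. Take any sequences $z\le z'$ tending to infinity, and consider

$$\left(\frac{U(z)}{\sqrt{v(z)}},\ \frac{W(z)}{\sqrt{v(z)}},\ \frac{U(z')}{\sqrt{v(z')}},\ \frac{W(z')}{\sqrt{v(z')}}\right).$$

Since $w_k^3\le w_k^2$, Lyapunov's condition holds. Along any subsequence on which the covariance matrix converges, the vector has a centered Gaussian limit whose coordinates have positive variance. This proves claim 2. The Gaussian identity $\mathbb E[\operatorname{sgn}\xi\operatorname{sgn}\xi']=\frac2\pi\arcsin\operatorname{Corr}(\xi,\xi')$ proves claim 1.

Two further limits follow from this description.

- If $v(r^3z)/v(z)\to1$, the terms with $L(k)\ge z$ are negligible. Then $|\varrho(z)|\to1$ and $\operatorname{Var}S(z)\to0$.
- If $v(z)/v(z')\to0$, the covariances between the two normalized pairs are $O(\sqrt{v(z)/v(z')})$. The limiting pairs are independent, so $\operatorname{Cov}(S(z),S(z'))\to0$.

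Call $z$ active if $v(r^3z)>(1+\delta)v(z)$. Given $\epsilon>0$, the two limits imply that there are $\delta\in(0,1)$ and $z_*$ with the following property. For $z_*\le z\le z'$, we have $|\operatorname{Cov}(S(z),S(z'))|\le\epsilon$ unless both points are active and $v(z')<v(z)/\delta$.

Along a geometric progression with ratio $r$, $v$ grows by a factor of more than $1+\delta$ from any active term to the third active term after it. Each term therefore has a number of exceptional partners bounded in terms of $\delta$ alone. The variance of the average in claim 3 is at most $\epsilon+O_\delta(1/K)$. ∎

### C.4 Choosing scales from the history

Extend $L$ by linear interpolation, and define the deterministic number $z_0=z_0(T)$ by $\sum_iL^{-1}(q_iz_0)=T$. Since $\sum_iN_i(T)=T$, the number $z_0$ lies between the smallest and the largest of the ratios $L(N_i(T))/q_i$. By (4), almost surely

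$$L(N_i(T))/(q_iz_0)\to1\quad\text{for every }i.\qquad(C6)$$

For each agent $i$, let $\Phi_i=F_{31}\circ F_{3i}$. Note that $\Phi_3=F_{31}$. Start at $m_0=\min_jN_j(T)$ and iterate $\Phi_i$ until it first fails to decrease the count. Let $K_{T,i}$ be the number of decreasing steps. These steps use only rewards observed by date $T$.

By (A3), above an almost surely finite count, one step multiplies $L(m)$ by $(rq_i)^{-1}(1+O(L(m)^{-1/3}))$. The levels decrease geometrically, so the sum of the relative errors is at most a constant times the bound at the lowest level. Only boundedly many decreasing steps can occur below that finite count. Therefore, almost surely,

$$K_{T,i}=\frac{\log z_0}{\log(rq_i)}+O(1).\qquad(C7)$$

Let $m_k$ be the iterates of $F_{31}$ from $m_0$. Put $z_k=z_0r^{-k}$ and $K=\lfloor\tfrac12\log_rz_0\rfloor$. For $k\le K$ we have $z_k\ge\sqrt{z_0}$, so the accumulated relative error is $O(z_0^{-1/6})$. With (C6), this gives

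$$\max_{k\le K}\big|L(m_k)/z_k-1\big|\to0\quad\text{almost surely}.\qquad(C8)$$

### C.5 A consistent test

Fix rationals $1<\alpha<\gamma=a/b$. The test separates $r\le\alpha$ from $r>\gamma$. Define the score $\Psi(m)=1$ if $m<\gamma F_{31}(m)$. Otherwise set

$$\Psi(m)=\operatorname{sgn}\big[c(f(m))-f(m)\big]\ \operatorname{sgn}\big[c^a(f^3(m))-f(c^b(f^2(m)))\big].\qquad(C9)$$

Use the value zero if a required quantity has not been observed by date $T$. Let $\bar\Psi_T$ be the average of $\Psi(m_k)$ over $4\le k\le K_{T,3}/2$, with an empty average equal to zero. Define

$$\gamma'=\frac{\alpha+\gamma}2,\qquad\lambda_0=\frac{1-1/\alpha}{1-1/\gamma'}<1,\qquad D=2\gamma^2+\frac{2\gamma^4}{1-1/\gamma'},\qquad\mu=\frac{(\gamma-\alpha)(1-\lambda_0)}{\pi\gamma D}.$$

The constant $\mu\in(0,1)$ depends only on $\alpha$ and $\gamma$.

**Lemma C3.** If $r>\gamma$, then $\bar\Psi_T\le o_P(1)$. If $1<r\le\alpha$, then $\bar\Psi_T\ge\mu-o_P(1)$.

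*Proof.* By (C7), replacing $\bar\Psi_T$ by $K^{-1}\sum_{k=4}^K\Psi(m_k)$ changes it by $o(1)$.

By (C8), Lemma C1 applies to $m=m_k$ and $z=z_k$ along every deterministic sequence $k=k(T)$ in this range. The limits below are therefore uniform in $k$. In particular, an event whose probability vanishes in this sense occurs for only an $o_P(1)$ fraction of the indices.

Every count used in (C9) has level at most $(1+o_P(1))r^3z_k\le(1+o_P(1))z_0/r$. By (C6), all required quantities are observed with probability tending to one. By (C2) and Lemma C2, the product (C9) then equals $S(z_k)$ with probability tending to one. Write $m'=F_{31}(m)$.

*Case $r>\gamma$.* We have $L(m)/L(m')\to r$ in probability. Since $L(m)/m$ is nonincreasing, $m/m'\ge L(m)/L(m')>\gamma$ with probability tending to one. The score thus equals $S(z_k)$ with probability tending to one. By (C4) and (C5), $\varrho(z_k)\le o(1)$. Lemma C2 gives the claim.

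*Case $r\le\alpha$.* Put

$$\lambda=\frac{1-1/r}{1-1/\gamma'},\qquad\text{so that}\qquad\lambda\le\lambda_0,\quad\lambda\le\frac{r-1}{1-1/\gamma'}.$$

Divide the indices into two deterministic sets according to the value of $\eta(z_k)$.

Suppose $\eta(z)\le\lambda$. By (C3), each $C(r^lz)$ has variance at most $(D+o(1))(r-1)^2v(z)$. The product of the standard deviations of $U$ and $W$ is thus at most $(2\gamma D+o(1))(r-1)^2v(z)$. By (C4) and (C5),

$$\varrho(z)\ge\frac{(\gamma-\alpha)(1-\lambda_0)}{2\gamma D}-o(1).$$

Lemma C2 gives $\mathbb ES(z)\ge\mu-o(1)$. Under either clause of its definition, $\Psi(m)\ge S(z)$ with probability tending to one.

Suppose instead that $\eta(z)>\lambda$. For small fixed $\delta>0$, monotonicity of $w$ and (A2) give

$$v(rz)-v(z)\le\delta v(z)+(r-1)z\,w((1+\delta)z).$$

Hence $z\,w((1+\delta)z)\ge(\lambda-\delta/(r-1))v(z)$. With probability tending to one, $m'<m$ and $L(m)\le(1+\delta)z$. On that event,

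$$m-m'\le\frac{L(m)-L(m')}{w((1+\delta)z)},\qquad m\ge\frac{L(m)^2}{v(L(m))}.$$

The second inequality is Cauchy-Schwarz applied to $w_0,\dots,w_{m-1}$. Now $L(m)/z\to1$, $L(m')/z\to1/r$, and $v(L(m))/v(z)\to1$ in probability. Therefore

$$1-\frac{m'}m\le\frac{1-1/r}{\lambda-\delta/(r-1)}+o_P(1).$$

As $\delta\downarrow0$, the fraction on the right tends to $1-1/\gamma'<1-1/\gamma$. So $m<\gamma m'$, and $\Psi(m)=1$, with probability tending to one.

Apply the third claim of Lemma C2 to the first set of indices, and use $1>\mu$ on the second. This gives $\bar\Psi_T\ge\mu-o_P(1)$. ∎

The test declares $r\le\alpha$ when $\bar\Psi_T>\mu/2$, and declares $r>\gamma$ otherwise. Under either hypothesis it is correct with probability tending to one.

### C.6 The estimator

Locate $1/r$ by nested intervals, starting from $[0,1]$. Given an interval $[u,u+3d]$, run the test with $1/\gamma=u+d$ and $1/\alpha=u+2d$. Keep $[u+d,u+3d]$ if the test declares $r\le\alpha$, and keep $[u,u+2d]$ otherwise. After $T$ steps, let $1/\hat r_T$ be the midpoint of the remaining interval.

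If $1/r$ lies in the closed middle third of an interval, either choice retains it. If it lies elsewhere in the interval, Lemma C3 shows that it is retained with probability tending to one. For fixed $l$, only finitely many tests can occur in the first $l$ steps. Thus

$$\Pr\big(|1/\hat r_T-1/r|\le(2/3)^l\big)\to1\quad\text{for every }l,$$

and $\hat r_T\to r$ in probability.

By (C7), $K_{T,3}/K_{T,i}\to1+(\theta_i-\theta_3)/\log r$ almost surely. Define

$$\hat\Delta_{ij,T}=\left(\frac{K_{T,3}}{K_{T,i}}-\frac{K_{T,3}}{K_{T,j}}\right)\log\hat r_T,$$

with value zero if a denominator vanishes. This estimator uses only the history through date $T$, and it converges in probability to $\theta_i-\theta_j$. This proves (5).

## Appendix D. Finite-Horizon Lower Bound

Let $P_\rho^T$ be the law of the first $T$ rewards with indices $(1-\rho)\theta$ and feedback $(m+1)^\rho$. Its allocation probabilities are proportional to $\pi_ke^{\rho u_{kt}}$, where

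$$u_{kt}=\log\frac{N_k(t)+1}{(t+1)\pi_k}.$$

By Hoeffding's lemma, the one-step Kullback-Leibler divergence of the law at $0$ from the law at $\rho$ is

$$\log\sum_k\pi_ke^{\rho u_{kt}}-\rho\sum_k\pi_ku_{kt}\le\frac{\rho^2}8\Big(\max_ku_{kt}-\min_ku_{kt}\Big)^2\le\frac{\rho^2}4\sum_ku_{kt}^2.$$

Under $P_0^T$, the count $N_k(t)$ is binomial. Therefore

$$\mathbb Ee^{u_{kt}}\le1+\frac1{(t+1)\pi_k},\qquad\mathbb Ee^{-u_{kt}}=1-(1-\pi_k)^{t+1}\le1.$$

Since $u^2\le e^u+e^{-u}-2$, we get $\mathbb Eu_{kt}^2\le1/((t+1)\pi_k)$. The chain rule yields

$$D_{\mathrm{KL}}(P_0^T\,\|\,P_\rho^T)\le\frac{\rho^2}4(1+\log T)\sum_k\pi_k^{-1}.$$

At $\rho=\rho_T\le1/2$, the right side equals $1/4$. Pinsker's inequality bounds the total variation distance by $1/2$. The gaps in the two markets differ by $\rho_T|\theta_i-\theta_j|$, so no estimate is at distance less than half that amount from both. The two error probabilities therefore sum to at least $1/2$, which proves Proposition 2.
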